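\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,braket,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cH}{\mathcal{H}}
\newcommand*{\cX}{\mathcal{X}}
\newcommand*{\cB}{\mathcal{B}}
\newcommand*{\cL}{\mathcal{L}}
\newcommand*{\bbC}{\mathbb{C}}
\newcommand*{\bbE}{\mathbb{E}}
\newcommand*{\eye}{\mathbbm{1}}
\newcommand*{\renyi}{R\'{e}nyi }
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{The expected entanglement cost of lossless quantum state merging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what quantum state merging costs when the state must arrive exactly and
the net number of ebits consumed is allowed to be random. We work in finite
dimensions, with two-way LOCC (local operations and classical communication) and
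with ebits that may be borrowed and returned. The least expected cost per copy
turns out to be the largest conditional entropy of any state on the support of
the given one. We find the exact exponent of the probability that the cost
exceeds a given rate, at every rate below the threshold past which this
probability vanishes. It is given by differences of \renyi entropies and has no
critical rate. Below the optimal rate we prove an exponential strong converse,
whose exponent we do not claim to be tight, and we find the smallest cost that
can occur at all. The main tool is a one-shot protocol that trades a small error
in the state for a small probability of paying more. An example shows that, for
a single copy, this trade needs messages from the receiver.
\end{abstract}

\section{Introduction}

A coding theorem has to deal with the atypical behaviour of the source. One
can fix the resources and accept a small error, or forbid errors and let the
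resources fluctuate. In classical data compression both choices lead to the
entropy. In the quantum case the answer depends on the task. Entanglement
concentration can produce a random number of perfect ebits with no loss in rate
\cite{bbps}. Schumacher compression, on the other hand, gains nothing from
variable lengths once errors are forbidden \cite{koashi-imoto}.

State merging \cite{how} contains both tasks. Alice and Bob hold the parts $A$
and $B$ of a pure state $\Psi^{ABR}$, and $A$ is to be moved to Bob. With a
vanishing error this takes $S(A|B)_\Psi$ ebits per copy. Sharma \cite{sharma}
proved exponential strong converses for all three tasks. For merging he
compared the \renyi relative entropy of entanglement across the cut $AR:B$
before and after the protocol, and arrived at a difference of two \renyi
entropies. He also showed that this measure, for orders in $(1,2]$, does not
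increase on average over the outcomes of an instrument. His converses do not
need that stronger property, since their cost is fixed in advance. It points to
another question. What does merging cost on average if the state must arrive
exactly and the cost may depend on the outcome?

We have not found this question in the literature. For approximate merging,
the error exponent is known up to a critical rate \cite{bcy}, and the strong
converse exponent has been determined \cite{bcrt}. Exact merging at a fixed cost
was studied by Yamasaki and Murao \cite{ym1}, whose bounds do not meet in
general. They also found a state for which two-way communication saves one ebit
\cite{ym2}. The exponents of exact probabilistic entanglement concentration,
which is the case of a trivial $R$, are due to Hayashi \emph{et al}
\cite{hkmmw}.

An exact protocol works for every state on the support of $\Psi^{AB}$, so the
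worst of these states gives a lower bound on the cost. That rate is known to
suffice for merging all of them \emph{approximately}, by the universal merging
of Bjelakovi\'{c}, Boche and Jan{\ss}en \cite{bbj} and the channel merging of
Gour and Wilde \cite{gour-wilde}. The difficulty is to remove the error
altogether, which in other tasks can be impossible at any positive rate
\cite{singh-wilde}. For merging, Bob ends up with the whole state. He can
therefore reproduce the error of the protocol in his own laboratory and
subtract it. We show that this can be done at a doubly logarithmic cost in the
dimensions. The construction borrows random unitary decoupling \cite{gpw},
coherent classical messages \cite{harrow}, linear combinations of operations
\cite{childs-wiebe}, and the Newton and Neumann iterations for a matrix inverse.

All spaces are finite dimensional, $|A|$ is the dimension of $A$, and logarithms
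are binary. We write $\Phi_K$ for the maximally entangled state of Schmidt rank
$K$, $\|\cdot\|$ for the vector and operator norms, $\|\cdot\|_\alpha$ for the
Schatten norms, and $x_+=\max(x,0)$. The \renyi entropy is
$S_\alpha(A)_\tau=\frac{1}{1-\alpha}\log\Tr(\tau^A)^\alpha$, extended by limits
to $\alpha=0,1,\infty$. Throughout, $W\subseteq A\otimes B$ is the support of
$\Psi^{AB}$ and $V:W\to A\otimes B$ is the inclusion. We put
\begin{equation}
V_a=(\bra{a}\otimes\eye^B)V, \qquad \cN(\tau)=\Tr_A V\tau V^\dagger, \qquad
\ell=\log(4|A||W|).
\end{equation}
Bob's output space $B'\otimes B$ is a copy of $A\otimes B$, and we regard $W$ as
a subspace of it too.

\section{Nature of the results obtained}

\begin{definition}[Lossless merging]
A {\bf heralded} merging protocol for $\Psi$ is a finite LOCC instrument applied
to $\Psi^{ABR}\otimes\Phi_K^{A_0B_0}$, with $R$ untouched. Each outcome either
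names an integer $L$ and leaves exactly $\Psi^{B'BR}\otimes\Phi_L^{A_1B_1}$, or
declares an abort. The {\bf cost} is $\log K-\log L$ in the first case and
$+\infty$ in the second. The protocol is {\bf lossless} if it never aborts.
\end{definition}

As in Refs.~\cite{how,sharma}, $K$ is unrestricted and only the net consumption
is counted. All our asymptotic answers are expressed through
\begin{equation}
\Delta_\alpha=\max_{\tau}\left[S_\alpha(AB)_\tau-S_\alpha(B)_\tau\right],
\qquad \alpha\in[0,\infty],
\end{equation}
where $\tau$ runs over the states on $W$. The bracket is jointly continuous in
$(\alpha,\tau)$ for $0<\alpha<\infty$, so $\Delta_\alpha\to\Delta_1$ as
$\alpha\to1$. Note also that $\Delta_\infty=\log\|\cN(\eye)\|$.

\begin{theorem}[Lossless merging of many copies]
\label{main}
Let $p_n(r)$ be the supremum, over lossless protocols for $\Psi^{\otimes n}$, of
the probability that the cost is at most $nr$.
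\begin{enumerate}
\item[(i)] The infimum of the expected cost of a lossless protocol for
$\Psi^{\otimes n}$ is $n\Delta_1+o(n)$, where $\Delta_1=\max_\tau S(A|B)_\tau$.
\item[(ii)] For every $r<\Delta_\infty$,
\begin{equation}
\label{exponent}
\lim_{n\to\infty}-\frac1n\log\left[1-p_n(r)\right]
=\sup_{\alpha>1}\,(\alpha-1)(r-\Delta_\alpha).
\end{equation}
For $r>\Delta_\infty$, we have $p_n(r)=1$ for large $n$.
\item[(iii)] For all $n$, $r$ and $\alpha\in(0,1)$,
\begin{equation}
\log p_n(r)\le n\,\frac{1-\alpha}{\alpha}\,(r-\Delta_\alpha).
\end{equation}
\item[(iv)] For all $n$, $p_n(r)>0$ if and only if $r\ge\Delta_0$.
\end{enumerate}
Parts (ii)--(iv) also hold if the supremum is over heralded protocols.
\end{theorem}

Taking $\alpha$ near $1$, we see that $p_n(r)$ tends to $1$ exponentially for
$r>\Delta_1$ and to $0$ exponentially for $r<\Delta_1$. For $\alpha\ge1$,
$-\Delta_\alpha$ is the \renyi entropy, in the sense of
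Ref.~\cite{gour-wilde}, of the channel $\tau\mapsto\Tr_BV\tau V^\dagger$. Thus
\eqref{exponent} gives that family an operational meaning in merging.

As an illustration, take
$\ket{\Psi}=(\ket{100}+\ket{010}+\ket{001})/\sqrt3$, for which
$S(A|B)_\Psi=0$. Here $W$ has the basis $\ket{00}$,
$(\ket{01}+\ket{10})/\sqrt2$. By phase symmetry and the concavity of the
conditional entropy, $\tau$ may be taken diagonal in it. With $h$ the binary
entropy,
\begin{equation}
\Delta_0=0,\qquad
\Delta_1=\max_q\,[h(q)-h(q/2)]=\log\frac{1+\sqrt2}{2}\approx0.27,\qquad
\Delta_\infty=\log\frac32\approx0.58 .
\end{equation}
Lossless merging of this state is more expensive than approximate merging. By
(ii), it is cheaper than exact merging at any fixed cost.

\section{A semidefinite program for the support}

The one-shot quantity behind Theorem~\ref{main} is, for $\kappa>0$,
\begin{equation}
\label{eta}
\eta(\kappa)=\min\left\{\|V^\dagger(\eye-Q)V\| :\ 0\le Q\le\eye^{AB},\
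\Tr_AQ\le\kappa\eye^B\right\}.
\end{equation}
In words, $Q$ is a test that accepts every state on $W$ with probability at
least $1-\eta$, and it leaves Bob a ``list'' of size $\kappa$. To evaluate
$\eta$ on many copies, note that for $\alpha>1$,
\begin{equation}
2^{(\alpha-1)\Delta_\alpha}=\nu_\alpha(\cN)^\alpha,\qquad
\nu_\alpha(\cN)=\max_{\tau}\frac{\|\cN(\tau)\|_\alpha}{\|\tau\|_\alpha}.
\end{equation}

\begin{lemma}[Devetak, Junge, King and Ruskai \cite{djkr}]
\label{additive}
For $\alpha>1$, $\nu_\alpha$ is multiplicative under tensor products of
completely positive maps. Hence $\Delta_\alpha$ for $\Psi^{\otimes n}$ is $n$
times its value for $\Psi$.
\end{lemma}

\begin{lemma}
\label{etabound}
For $\alpha>1$, we have
$\log\eta(\kappa)\le-(\alpha-1)(\log\kappa-\Delta_\alpha)$.
\end{lemma}
\begin{proof}
With $\tau$ a state on $W$ and $\sigma\ge0$ an operator on $B$,
\begin{align}
\eta(\kappa)&=\sup_{\tau,\sigma}\ \min_{0\le Q\le\eye}
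\left[\Tr\tau(\eye-Q)+\Tr(\eye\otimes\sigma)Q-\kappa\Tr\sigma\right]\\
&\le\sup_{\tau,\sigma}\left[\Tr\cN(\tau^{1/\alpha})\,\sigma^{1-1/\alpha}
-\kappa\Tr\sigma\right]\\
&\le\sup_{y\ge0}\left[\nu_\alpha(\cN)\,y^{1-1/\alpha}-\kappa y\right]
\ \le\ \nu_\alpha(\cN)^\alpha\kappa^{1-\alpha},
\end{align}
where the equality is the minimax theorem. The first inequality is the bound
$\min_Q[\Tr\rho(\eye-Q)+\Tr\omega Q]\le\Tr\rho^s\omega^{1-s}$ of Audenaert
\emph{et al} \cite{chernoff}, valid for $\rho,\omega\ge0$ and $0<s<1$. The
second is H\"{o}lder's inequality and the third is Young's.
\end{proof}

\section{Converse bounds}

Refine the outcomes of a heralded protocol so that each outcome $k$ has a single
product Kraus operator $C_k$. If $k$ is not an abort, $C_k$ sends
$\ket{\Psi}\ket{\Phi_K}$ to a multiple $c_k$ of $\ket{\Psi}\ket{\Phi_{L_k}}$.
Applying an arbitrary bra on $R$ gives
\begin{equation}
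\label{exact}
C_k(w\otimes\Phi_K)=c_k\,w\otimes\Phi_{L_k}\qquad\text{for all }w\in W.
\end{equation}
So the protocol merges every state on $W$, with the same distribution of the
cost.

\begin{lemma}
\label{converse}
The expected cost of a lossless protocol is at least $\Delta_1$. If a heralded
protocol has cost at most $\log\kappa$ with probability $p$, then
\begin{equation}
\label{vidal}
\Tr\min(p\tau,t)\le\Tr\min(\cN(\tau),\kappa t)
\end{equation}
for all $\tau\ge0$ on $W$ and all $t>0$, and
\begin{equation}
\label{etaconverse}
1-p\ge\eta(\kappa).
\end{equation}
\end{lemma}
\begin{proof}
Run the protocol on a purification of a state $\tau$ on $W$ and, following
Refs.~\cite{how,sharma}, group the reference with Alice. Bob's marginal is
$\cN(\tau)\otimes\eye/K$ at the start and $\tau\otimes\eye/L_k$ at the end. Its
entropy cannot increase on average, which proves the first claim.

For the rest we may assume $p>0$. We may also assume that all the outcomes of
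cost at most $\log\kappa$ have the same $L\ge K/\kappa$, since LOCC can lower
the rank of a maximally entangled state with certainty. Vidal's theorem
\cite{vidal} says that if LOCC turns one pure state into another with
probability $p$, then their decreasingly ordered marginal spectra $x$ and $y$
satisfy $\sum_{i>j}x_i\ge p\sum_{i>j}y_i$ for all $j\ge0$. Since
$\sum_i\min(x_i,s)=\min_{j\ge0}[js+\sum_{i>j}x_i]$, we get
$\Tr\min(p\tau,Ls)\le\Tr\min(\cN(\tau),Ks)$. Putting $s=t/L$ proves
\eqref{vidal} for states, and scaling extends it to all $\tau\ge0$.

To prove \eqref{etaconverse}, sum over the same outcomes to define
\begin{equation}
T=p^{-1/2}\sum_k\bar c_k\bra{\Phi_L}C_k\ket{\Phi_K}\ :\ A\otimes B\to
B'\otimes B .
\end{equation}
Then $\|T\|\le1$ by the Cauchy--Schwarz inequality, and $Tw=\sqrt p\,w$ on $W$.
So $Q=T^\dagger T$ satisfies $0\le Q\le\eye$ and $V^\dagger QV=p\eye$, and it
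remains to bound $\Tr_AQ$. Fix a unit vector $b\in B$ and let
$q=\bra{b}\Tr_AQ\ket{b}$. With $R'$ a copy of $B'B$, put
\begin{equation}
u=\sum_a\ket{a}^A\otimes\overline{T(\ket{a}\otimes b)}\in A\otimes R',\qquad
\Gamma=\sum_i\ket{i}^{B'B}\ket{i}^{R'} .
\end{equation}
Note that $\|u\|^2=q$. Across the cut $A_1R':B_1B'B$, the vector
$\xi_k=C_k(u\otimes b\otimes\Phi_K)$ has Schmidt rank at most $K$, while all the
Schmidt amplitudes of $\Gamma\otimes\Phi_L$ equal $L^{-1/2}$. Hence
\begin{equation}
q=\bra{\Gamma}T\ket{u\otimes b}
=p^{-1/2}\sum_k\bar c_k\braket{\Gamma\otimes\Phi_L|\xi_k}
\le p^{-1/2}\sum_k|c_k|\sqrt{K/L}\,\|\xi_k\|\le\sqrt{\kappa q},
\end{equation}
and $q\le\kappa$.
\end{proof}

\section{Removing the error from a merging protocol}

We now show that \eqref{etaconverse} is nearly attained. It is convenient to
describe the progress of a protocol by a linear map $X:W\otimes\bbC^L\to\cH$,
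which we call a {\bf stage}. It means that the input $w\in W$ has become
\begin{equation}
\label{stage}
L^{-1/2}\sum_{i=1}^L\ket{i}\otimes X(w\otimes\ket{i}),
\end{equation}
where Alice holds the first factor and Bob holds $\cH$. The stage $X=\eye$ is
the target $w\otimes\Phi_L$. For an operator $Z$ on $W\otimes\bbC^L$, let
$\tr Z=L^{-1}\Tr_{\bbC^L}Z$, which is an operator on $W$. Identity factors are
left implicit. The map from $w$ to \eqref{stage} has the norm
\begin{equation}
\|X\|_*=\|\tr X^\dagger X\|^{1/2}.
\end{equation}
If $L$ is a power of two and $P$ is uniform over the $L^2$ Hermitian Pauli
operators on $\bbC^L$, then
\begin{equation}
\label{twirl}
\bbE_P\,PZP=\tr Z .
\end{equation}

Embed $A$ in $\bbC^d$, where $d<2|A|$ is a power of two. The input is the stage
$X_V(w\otimes\ket{a})=\sqrt d\,V_aw$, with $L=d$. We let $K$ denote the Schmidt
rank consumed so far, so that $K=1$ at this point. We use two kinds of
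{\bf moves}.

\medskip\noindent
{\bf Message.} Let $N_x$, $x\in\cX$, be operators from $\cH$ to a common space,
with uniform average $\bbE_xN_x^\dagger N_x\le\eye$. Bob applies the contraction
$|\cX|^{-1/2}\sum_xN_x\otimes\ket{x}\ket{x}$ and teleports one copy of $x$ to
Alice. The new stage is the block diagonal operator $\bigoplus_xN_xX$. Both $K$
and $L$ are multiplied by $|\cX|$, so $K/L$ is unchanged. If $|\cX|=1$ we call
the move a {\bf filter}.

\medskip\noindent
{\bf Control.} Let $\cH=\bigoplus_{j=1}^m\cH_j$, so that $X$ is a column
$(X_j)_j$, and let $U_j$ be unitaries on $\bbC^L$. Bob teleports a coherent copy
of $j$ to Alice. She applies $U_j^T$, measures the copy in the Fourier basis and
reports the result, and Bob corrects the phase \cite{ejpp}. The new stage is
$(X_jU_j)_j$, and $K/L$ is multiplied by $m$. In particular, a filter and a
control turn any $X$ into the column $(XU_j/\sqrt m)_j$.

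\medskip
The classical data produced by these moves are uniform and independent of the
state. A sequence of moves therefore acts on state vectors as one fixed linear
contraction. This is what lets us recover from a failure.

\begin{lemma}
\label{recover}
Start from a stage with $\tr X^\dagger X=\eye$. Suppose that a sequence of moves
leads to $\sqrt p\,w\otimes\Phi_{L'}$ for all $w\in W$, with total consumption
$K$ and with Alice's register of dimension $L\ge L'$. Then there is a lossless
protocol that starts with $\Phi_{KL}$ and has cost $\log(K/L')$ with probability
at least $p$.
\end{lemma}
\begin{proof}
Bob completes each of his contractions to an isometry by adding an orthogonal
reject sector to his space. In the reject sectors he uses a fixed $x$ or $j$ in
the current move and all later ones. The whole process is then an isometry
$w\mapsto\sqrt p\,w\otimes\Phi_{L'}\oplus\Lambda w$, so
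$\Lambda^\dagger\Lambda=(1-p)\eye$. At the end Bob measures only whether he is in
one of the reject sectors, and announces the answer. If he is not, the spare
$\Phi_L$ is returned along with $\Phi_{L'}$. If he is, Alice uses the spare
$\Phi_L$ to teleport her register, and Bob undoes the isometry
$\Lambda/\sqrt{1-p}$.
\end{proof}

We first treat subspaces whose projector has a small marginal on $B$.

\begin{lemma}
\label{flat}
Let $\hat V:W\to A\otimes B$ be an isometry with
$\Tr_A\hat V\hat V^\dagger\le\lambda\eye$. There are moves that take
$X_{\hat V}$ to $\eye$, with $L=d^3$ and $K/L\le20\lambda\ell$.
\end{lemma}
\begin{proof}
Let $G=X_{\hat V}^\dagger X_{\hat V}$. Then $\tr G=\eye$, and $G\le d\lambda\eye$
because $X_{\hat V}X_{\hat V}^\dagger=d\Tr_A\hat V\hat V^\dagger$. In particular
$d\lambda\ge1$. Draw $m=\lfloor10d\lambda\ell\rfloor\ge9d\lambda\ell$
independent Pauli operators $P_j$. By \eqref{twirl} and the matrix Chernoff
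bound \cite[Theorem 1.1]{tropp},
\begin{equation}
\Pr\Big[\Big\|\frac1m\sum_jP_jGP_j-\eye\Big\|>\frac12\Big]
\le2d|W|\,e^{-m/(10d\lambda)}\le2^\ell e^{-0.9\ell}<1 .
\end{equation}
Fix a choice outside this event, and pass to the column
$X_1=(X_{\hat V}P_j/\sqrt m)_j$. Now $K/L\le10\lambda\ell$, and
$X_1^\dagger X_1=\eye+\delta$ with $\|\delta\|\le1/2$ and $\tr\delta=0$.

For each Pauli operator $P$, let $G_P=\eye+\delta-P\delta P$. Then $G_P\ge0$ and
$\bbE_PG_P=\eye+\delta$. For $N_P=G_P^{1/2}(\eye+\delta)^{-1}X_1^\dagger$, the
average $\bbE_PN_P^\dagger N_P$ is the projector onto the range of $X_1$. So a
message gives $X_2=\bigoplus_PG_P^{1/2}$, with $L=d^3$. Let $U=\bigoplus_PP$ and
pass to the column $X_3=(X_2,\,X_2U)/\sqrt2$, which doubles $K/L$. Since
$G_P+PG_PP=2\eye$, we have $X_3^\dagger X_3=\eye$. The filter $X_3^\dagger$
completes the task.
\end{proof}

In the next two lemmas, $\eta=\eta(\kappa)<1$ and $\theta=\eta/(1-\eta)$.

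\begin{lemma}
\label{approx}
There are moves that take $X_V$ to $\sqrt{1-\eta}\,(\eye+Y)$, where $\tr Y=0$
and $\|Y\|_*^2\le\theta$, with $L=d^3$ and $K/L\le20\kappa\ell/(1-\eta)^2$.
\end{lemma}
\begin{proof}
Let $Q$ be optimal in \eqref{eta}, and put $Q_1=V^\dagger QV$ and
$Q_2=V^\dagger Q^2V$. Then $Q_1\ge(1-\eta)\eye$ and $Q_1^2\le Q_2\le Q_1$. The
isometry $\hat V=QVQ_2^{-1/2}$ and the operator $D=\hat V^\dagger V$ satisfy
\begin{equation}
\hat V\hat V^\dagger\le(1-\eta)^{-2}Q,\qquad
D^\dagger D=Q_1Q_2^{-1}Q_1\ge Q_1\ge(1-\eta)\eye .
\end{equation}
Take the moves of Lemma~\ref{flat} for $\hat V$, with
$\lambda=\kappa/(1-\eta)^2$. They act as a contraction $T$ with $T\hat V=J$,
where $Jw=w\otimes\Phi_L$. Since $T$ preserves norms on the range of $\hat V$,
we have $T^\dagger J=T^\dagger T\hat V=\hat V$. Now apply the same moves to the
true input. The resulting stage $X$ has $\|X\|_*\le1$ and
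$\tr X=J^\dagger TV=D$. Hence
\begin{equation}
\tr\,(X-D)^\dagger(X-D)=\tr X^\dagger X-D^\dagger D\le\eta\eye .
\end{equation}
The filter $\sqrt{1-\eta}\,D^{-1}$ gives the claim, with $Y=D^{-1}(X-D)$.
\end{proof}

Bob cannot simply invert $\eye+Y$, because $\|Y\|$ may be large although
$\|Y\|_*$ is small. By \eqref{twirl}, however, a randomly conjugated copy of $Y$
is small on average, and a message requires nothing more. We use this twice. The
first use squares the error, and it is what makes the exponent in
\eqref{exponent} sharp.

\begin{lemma}
\label{newton}
Further moves take the stage of Lemma~\ref{approx} to $(1-\eta)(\eye+Y')$, where
$\|Y'\|_*\le\theta$. They double $K/L$ and end with $L=d^9$.
\end{lemma}
\begin{proof}
Let $Y_P=PYP$ and $N_P=\sqrt{1-\eta}\,(\eye-Y_P)$. Since $\tr Y=0$,
\begin{equation}
\bbE_PN_P^\dagger N_P=(1-\eta)(\eye+\tr Y^\dagger Y)\le\eye .
\end{equation}
This message gives $X=(1-\eta)\bigoplus_P(\eye-Y_P)(\eye+Y)$. With
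$U=\bigoplus_PP$, pass to the column $(X,\,XU)/\sqrt2$ and apply the row
$(\eye,\,U)/\sqrt2$ as a filter. The result is $(X+UXU)/2$. Conjugation by $P$
exchanges $Y$ and $Y_P$, so the linear terms cancel and
\begin{equation}
Y'=-\frac12\bigoplus_P\,(Y_PY+YY_P).
\end{equation}
We have
\begin{equation}
\Big\|\bigoplus_PY_PY\Big\|_*^2
=\big\|\tr\big[Y^\dagger(\bbE_PY_P^\dagger Y_P)Y\big]\big\|
\le\theta\,\|\tr Y^\dagger Y\|\le\theta^2,
\end{equation}
where the first inequality uses \eqref{twirl}. The other term has the same norm,
since $YY_P=P(Y_PY)P$. The triangle inequality finishes the proof.
\end{proof}

The second use removes the error. A control with $m$ branches costs only
$\log m$ ebits, but it raises the error to the power $m$.

\begin{lemma}
\label{neumann}
Consider a stage $c(\eye+Y)$ with $L=d^9$, $c>0$ and $\|Y\|_*\le\theta$, where
$0<\theta\le1/4$. There are moves that lead to $\sqrt p\,w\otimes\Phi_{L'}$ with
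$p\ge c^2(1-\theta)^5$. They multiply $K/L$ by at most $3\ell$, and at the end
$L'\ge(1-\theta)L$ and $\log L\le60\ell^2$.
\end{lemma}
\begin{proof}
Let $m=\lfloor3\ell\rfloor$. Let $x=(P_1,\dots,P_m)$ run over all $m$-tuples of
Pauli operators, and put $Z_j=-P_jYP_j$. Averaging over $P_1$, then over $P_2$,
and so on, we get from \eqref{twirl}
\begin{equation}
\label{chain}
\bbE_x\,(Z_1\cdots Z_j)^\dagger(Z_1\cdots Z_j)\le\theta^{2j}\eye .
\end{equation}
Let $N_x$ be the column with the entries
\begin{equation}
\sqrt{1-\theta}\ \theta^{-(j-1)/2}\,Z_1\cdots Z_{j-1}P_j,\qquad j=1,\dots,m .
\end{equation}
By \eqref{chain},
$\bbE_xN_x^\dagger N_x\le(1-\theta)\sum_j\theta^{j-1}\eye\le\eye$. Bob sends this
message. The parties then apply the control with $U_j=\bigoplus_xP_j$. Finally
Bob applies the row with the entries $\sqrt{1-\theta}\,\theta^{(j-1)/2}$, which
is a contraction. Since $P_j(\eye+Y)P_j=\eye-Z_j$, the block $x$ of the new
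stage is
\begin{equation}
c(1-\theta)\sum_{j=1}^mZ_1\cdots Z_{j-1}(\eye-Z_j)
=c(1-\theta)(\eye-Z_1\cdots Z_m).
\end{equation}

Call $x$ good if $\|Z_1\cdots Z_m\|\le\theta$, and let $\gamma$ be the fraction
of good $x$. Then
\begin{equation}
1-\gamma\le\theta^{-2}\,\bbE_x\|Z_1\cdots Z_m\|_2^2
\le d^9|W|\,\theta^{2m-2}\le\theta,
\end{equation}
where the first inequality is Markov's and the second follows from
\eqref{chain}. The third holds because $d^9|W|\le2^{9\ell-9}$ and
$\theta^{2m-3}\le2^{-(12\ell-10)}$. Bob's last filter is
$(1-\theta)(\eye-Z_1\cdots Z_m)^{-1}$ on the good blocks, where it is a
contraction, and zero on the others. By \eqref{stage}, the state is now
$c(1-\theta)^2\sqrt\gamma\;w\otimes\Phi_{\gamma L}$, with $L=d^{9(2m+1)}$. Since
$\ell\ge2$, we have $\log L\le9(6\ell+1)\ell\le60\ell^2$.
\end{proof}

\section{The cost of lossless quantum state merging}

\subsection{Merging with LOCC}

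\begin{theorem}[One-shot lossless merging]
\label{oneshot}
Let $\kappa>0$. The cost of every heralded protocol exceeds $\log\kappa$ with
probability at least $\eta(\kappa)$. If $\eta(\kappa)\le1/8$, there is a
lossless protocol whose cost exceeds $\log(200\kappa\ell^2)$ with probability at
most $8\eta(\kappa)$. It starts with at most $\log(200\kappa\ell^2)+120\ell^2$
ebits.
\end{theorem}
\begin{proof}
The first claim is \eqref{etaconverse}. If $\eta=0$, Lemma~\ref{approx} already
gives an exact protocol. Otherwise $0<\theta\le8\eta/7\le1/7$, and we apply
Lemmas \ref{approx}, \ref{newton} and \ref{neumann} in turn, the last with
$c=1-\eta\ge1-\theta$. This gives
\begin{equation}
p\ge(1-\theta)^7\ge1-8\eta,\qquad
\frac{K}{L'}\le\frac{20\kappa\ell}{(1-\eta)^2}\cdot2\cdot
\frac{3\ell}{1-\theta}\le200\kappa\ell^2 .
\end{equation}
Lemma~\ref{recover} makes the protocol lossless, and
$\log(KL)\le\log(K/L')+2\log L$.
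\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $n$ copies, $\ell=O(n)$. The upper bounds on $p_n(r)$ below hold for heralded
protocols and the protocols we construct are lossless, so both versions of
$p_n(r)$ are covered.

(i) The lower bound $n\Delta_1$ follows from Lemma~\ref{converse} by considering
the states $\tau^{\otimes n}$. Let $r>\Delta_1$ and $\kappa=2^{nr}$. By Lemmas
\ref{additive} and \ref{etabound} with $\alpha$ close to $1$, $\eta(\kappa)$ is
exponentially small. The protocol of Theorem~\ref{oneshot} then has expected
cost at most $nr+O(\log n)+O(n^2)\eta(\kappa)$.

(ii) Let $\alpha>1$ satisfy $r>\Delta_\alpha$, and take
$\kappa=2^{nr}/(200\ell^2)$. The same two lemmas and Theorem~\ref{oneshot} give,
for large $n$,
\begin{equation}
1-p_n(r)\le8\,(200\ell^2)^{\alpha-1}\,2^{-n(\alpha-1)(r-\Delta_\alpha)} .
\end{equation}
The lower limit in \eqref{exponent} is non-negative, so it is at least the right
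side. For the opposite inequality, apply \eqref{vidal} with $t=1$ and with $\tau$
a nonzero projector $\Pi$ on $W^{\otimes n}$. This gives
\begin{equation}
\label{fn}
1-p_n(r)\ge f_n(r)\equiv\max_\Pi
\frac{\Tr\left(\cN^{\otimes n}(\Pi)-2^{nr}\right)_+}{\Tr\Pi},
\end{equation}
and Lemma~\ref{largedev} in the appendix bounds the exponent of $f_n$. If
$r>\Delta_\infty$, the projector onto $W^{\otimes n}$ is feasible in \eqref{eta}
for large $n$, so $\eta(\kappa)=0$.

(iii) For $\alpha\in(0,1)$, we have
$x^\alpha=\alpha(1-\alpha)\int_0^\infty\min(x,t)\,t^{\alpha-2}dt$. Integrating
\eqref{vidal} therefore gives
\begin{equation}
\label{renyiconverse}
p^\alpha\Tr\tau^\alpha\le\kappa^{1-\alpha}\Tr\cN(\tau)^\alpha .
\end{equation}
Apply this to $\tau^{\otimes n}$ with $\kappa=2^{nr}$, and optimize over $\tau$.

(iv) If $p>0$, letting $\alpha\to0$ in \eqref{renyiconverse} gives
$\rank\tau\le\kappa\rank\cN(\tau)$. Applied to $\tau^{\otimes n}$, this shows
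that $r\ge\Delta_0$. Conversely, take the matrices $M_a$ of Lemma~\ref{hall} in
the appendix. Alice applies the isometry
$\ket{a}\mapsto L^{-1/2}\sum_i\ket{i}\otimes M_a\ket{i}$ and teleports the
second factor using $\Phi_K$. The stage is now the injective map
$\sum_aV_a\otimes M_a$, and Bob filters with a small multiple of a left inverse.
By Lemma~\ref{recover}, $p_1(\Delta_0)>0$. Running this protocol on each copy
gives $p_n(r)\ge p_1(\Delta_0)^n$ for $r\ge\Delta_0$.
\end{proof}

\subsection{Merging with one-way LOCC}

Our protocol relies on Bob's messages, and Theorem~\ref{oneshot} is false without
them. Call a heralded protocol {\bf one-way} if $K$ and $L$ are fixed, Alice
applies an instrument and sends its outcome, and Bob applies an instrument and
reports only whether he aborts.

\begin{theorem}[One-shot separation]
For every integer $s\ge2$ there is a state with the following properties. A
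lossless protocol has cost $2\log\log s+O(1)$ with probability at least
$1-8/\sqrt s$. Every one-way protocol that succeeds with probability at least
$1/2$ has $\log(K/L)\ge\frac12\log s-3$.
\end{theorem}
\begin{proof}
Let $\Phi^\perp$ be the projector onto the complement of $\Phi_s$ in
$\bbC^s\otimes\bbC^s$, and let $J$ be a unitary from its range to a space $B_2$.
Take $A=\bbC^s\oplus\bbC\ket{*}$, $B=\bbC^s\oplus B_2$ and
\begin{equation}
W=\left\{w(v)=v+s^{1/4}\ket{*}\otimes J\Phi^\perp v\ :\
v\in\bbC^s\otimes\bbC^s\right\}.
\end{equation}
The projector $Q$ onto $\bbC\Phi_s\oplus(\ket{*}\otimes B_2)$ shows that
$\eta(1)\le1/\sqrt s$. Theorem~\ref{oneshot} gives the first claim, which is
empty for $s<64$.

Consider a one-way protocol. We may assume $2K<Ls$, since otherwise the second
claim holds. A Kraus operator $k$ of Alice produces a stage
$X_k=\sum_aV_a\otimes M_{k,a}$ with $M_{k,a}:\bbC^L\to\bbC^K$. The numbers
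$\mu_k=L^{-1}\Tr M_{k,*}^\dagger M_{k,*}$ are the probabilities of her outcomes on
the input $\ket{*}$, so they sum to one. Let $q_k$ be the probability that $k$
occurs and Bob succeeds. By \eqref{exact}, each successful Kraus operator of Bob
turns $X_k$ into a multiple of $\eye$. Hence $X_k^\dagger X_k\ge q_k\eye$.

Let $\cL\subseteq\bbC^L$ be the spectral subspace on which
$M_{k,*}^\dagger M_{k,*}\le2\mu_k$. Its dimension is at least $L/2$. Let $\Pi$
project $\bbC^s\otimes\cL$ onto the orthogonal complement of the kernel of
$\ket{a}\otimes u\mapsto M_{k,a}u$, so that $\Tr\Pi\le K$. Averaging over a basis
of $\cL$, we find a unit vector $u\in\cL$ with
\begin{equation}
y\equiv\|\Pi(\Phi_s\otimes u)\|^2\le\frac{2K}{Ls}<1,
\end{equation}
where $\Pi$ acts on Alice's half of $\Phi_s$ and on $\cL$. Let
$v=(\eye-\Pi)(\Phi_s\otimes u)$. Both $\|v\|^2$ and the overlap of $v$ with
$\Phi_s\otimes u$ equal $1-y$, so $\|\Phi^\perp v\|^2\le y(1-y)$. Extend
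$w(\cdot)$ by the identity on $\cL$. Then $X_k$ annihilates the first term of
$w(v)$, and
\begin{equation}
q_k(1-y)\le q_k\|w(v)\|^2\le\|X_kw(v)\|^2\le2\mu_k\sqrt s\;y(1-y).
\end{equation}
Thus $q_k\le4\mu_kK/(L\sqrt s)$, and the probability of success is at most
$4K/(L\sqrt s)$.
\end{proof}

\section{Concentration, compression and distillation}

If $R$ is trivial, then $W$ is a line and $\Delta_\alpha=-S_\alpha(A)_\Psi$.
Theorem~\ref{main} recovers the rate of Ref.~\cite{bbps} and the failure exponent
of Ref.~\cite{hkmmw}. The latter paper also shows that (iii) is tight in this
case. If $B$ is trivial, then $\Delta_\alpha=\log\rank\Psi^A$ for all $\alpha$.
No exact compression below the rank is then possible, however small a
probability one settles for. The opposite behaviour of the two tasks thus comes
from the size of the support: it carries a single state in the first case, and
the maximally mixed state in the second.

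Merging also distills entanglement from mixed states. Suppose that every state on
the support of $\rho^{AB}$ has positive coherent information, so that
$\Delta_1<0$. Divide $n$ copies into blocks of length about $n^{1/3}$. Apply
Theorem~\ref{oneshot} to one block after another, each time reusing the returned
ebits, and abort if any block exceeds its budget. The union bound shows that,
with $O(n^{2/3})$ borrowed ebits and two-way LOCC, one obtains \emph{perfect}
ebits at any rate below
\begin{equation}
-\Delta_1=\min_\tau\left[S(B)_\tau-S(AB)_\tau\right],
\end{equation}
with a probability of abort that tends to zero.

\section{Conclusions}

Lossless merging with two-way LOCC is governed by the difference
$S_\alpha(AB)-S_\alpha(B)$, maximized over the support. The order $1$ gives the
expected cost, and the orders above $1$ give the exact exponent for exceeding a
budget. The orders in $(0,1)$ give a strong converse, and the order $0$ gives the
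smallest cost that can occur.

Three points remain open. We have not shown that the exponent in
Theorem~\ref{main}(iii) is optimal for general states. Our separation from
one-way protocols concerns a single copy, and we do not know whether one-way
heralded protocols reach the rate $\Delta_1$ on many copies. Finally, the factor
$\ell^2$ in Theorem~\ref{oneshot} may be unnecessary.

\appendix

\section{Two more lemmas}

\begin{lemma}
\label{largedev}
For $r<\Delta_\infty$ and $f_n$ as in \eqref{fn}, the limit
$g(r)=\lim_n-\frac1n\log f_n(r)$ exists, and
$g(r)\le\sup_{\alpha>1}(\alpha-1)(r-\Delta_\alpha)$.
\end{lemma}
\begin{proof}
For non-negative numbers, $(xx'-tt')_+\ge(x-t)_+(x'-t')_+$. Taking tensor
products of projectors, we get
\begin{equation}
f_{n+n'}\left(\frac{nr+n'r'}{n+n'}\right)\ge f_n(r)f_{n'}(r').
\end{equation}
The choice $\Pi=\eye$ shows that $f_1(r)>0$ for $r<\Delta_\infty$, and that
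$f_1(r)\to1$ as $r\to-\infty$. By Fekete's lemma, $g(r)$ exists, is finite and
satisfies $f_n(r)\le2^{-ng(r)}$ for every $n$. The function $g$ is non-negative,
non-decreasing and midpoint convex, hence convex. It tends to $0$ at $-\infty$.

Fix $r<\Delta_\infty$. The supremum in the claim is non-negative, as one sees by
letting $\alpha\to1$. So assume $g(r)>0$. A supporting line of $g$ at $r$ then
has a slope $s>0$. Write this line as $r'\mapsto s(r'-c)$, so that $g(r)=s(r-c)$.
For every projector $\Pi$ and every $t>0$, we obtain
\begin{equation}
\Tr\left(\cN^{\otimes n}(\Pi)-t\right)_+\le
\min\left\{1,(2^{nc}/t)^s\right\}\Tr\Pi,
\end{equation}
and the left side vanishes for $t\ge2^{n\Delta_\infty}$. Let $\alpha=1+s$. The
identity $x^\alpha=\alpha s\int_0^\infty t^{s-1}(x-t)_+\,dt$ gives
\begin{equation}
\|\cN^{\otimes n}(\Pi)\|_\alpha^\alpha\le
\alpha\left[1+sn(\Delta_\infty-c)\ln2\right]2^{nsc}\,\|\Pi\|_\alpha^\alpha .
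\end{equation}
For a state $\tau$ on $W$, the spectral decomposition
$\tau^{\otimes n}=\sum_j\lambda_j\Pi_j$ has at most $(n+1)^{|W|}$ terms, and
$\lambda_j\|\Pi_j\|_\alpha\le\|\tau\|_\alpha^n$. By the triangle inequality,
\begin{equation}
\|\cN(\tau)\|_\alpha^n\le\mathrm{poly}(n)\,2^{nsc/\alpha}\,\|\tau\|_\alpha^n .
\end{equation}
Taking $n$-th roots and letting $n\to\infty$ gives $\Delta_\alpha\le c$. Hence
$g(r)\le(\alpha-1)(r-\Delta_\alpha)$.
\end{proof}

The last lemma rests on the following theorem about the non-commutative rank
(see Ref.~\cite[Theorem 1.5]{iqs} and the earlier work cited there). Let $\cB$ be
a linear space of square complex matrices, and let $\cB E$ be the span of the
images of a subspace $E$. If $\dim\cB E\ge\dim E$ for every $E$, then
$\cB\otimes\bbC^{t\times t}$ contains an invertible matrix for some $t$. Matrix
spaces were applied to probabilistic entanglement transformations, with all
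three parties active, in Ref.~\cite{lqwd}.

\begin{lemma}
\label{hall}
There are integers $K,L$ with $\log(K/L)=\Delta_0$ and $K\times L$ matrices $M_a$
such that $\Tr M_a^\dagger M_b=L\delta_{ab}$ and $\sum_aV_a\otimes M_a$ is
injective.
\end{lemma}
\begin{proof}
Write $2^{\Delta_0}=k/l$ with integers $k,l$. For a subspace $U\subseteq W$, let
$U_B=\sum_aV_aU$. This is the support of $\cN(\tau)$ when $\tau$ has support $U$,
so $k\dim U_B\ge l\dim U$. Let $\cB$ consist of all the maps
$\sum_aV_a\otimes M_a$ with $M_a\in\bbC^{k\times l}$. Given
$E\subseteq W\otimes\bbC^l$, let $U$ be the smallest subspace with
$E\subseteq U\otimes\bbC^l$. Then $\cB E=U_B\otimes\bbC^k$, so
$\dim\cB E\ge\dim E$.

In particular, the matrices in $\cB$ have at least as many rows as columns. Make
them square by appending columns with arbitrary entries. The dimension condition
persists, because a subspace with a component along the new coordinates is mapped
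onto the whole space. The theorem quoted above now yields $kt\times lt$ matrices
$M_a$ for which $\sum_aV_a\otimes M_a$ is injective. Put $K=kt$ and $L=lt$. By
taking direct sums, we may assume $KL\ge|A|$.

Regard the matrices $M_a/\sqrt L$ as the columns of a $KL\times|A|$ matrix. Some
maximal minor of $\sum_aV_a\otimes M_a$ is a nonzero polynomial in its entries.
Such a polynomial cannot vanish on all isometries, since the unitary group is
Zariski dense in the complex square matrices. An isometry on which it is nonzero
gives the required $M_a$.
\end{proof}

\end{document}
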